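# A Sharp, Dimension-Dependent Mixing Threshold for Two Time-Scale Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— The rate of mixing needed for almost sure convergence of bounded two time-scale stochastic approximation is determined. The step sizes are $n^{-a}$, $n^{-b}$, where $1/2<b<1$ and $(1+b)/2<a\le1$. The updates have $m-1\ge1$ locally Lipschitz derivatives, uniformly in the noise. The fast ODE is exponentially stable, and the slow one has a Lyapunov function on which no Sard-type condition is imposed. If the strong mixing coefficient between the past and a single noise value $k$ steps ahead is $O(k^{-\theta})$, the critical exponent is**

$$\theta_*=\max\left\{\frac{1-b}{b},\ \frac{p(1-a)}{2ma},\ \frac{p(1-a)}{(4m-2)b}\right\},$$

**where $p$ is the dimension of the slow state. Convergence holds above $\theta_*$. Below it, convergence fails with positive probability for some algorithm with scalar, identically distributed, non-stationary noise. This disproves a theorem stated by Tadić (2004). If the mixing coefficient involves the whole future, the critical exponent is $(1-b)/b$ in every dimension.**

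***Index Terms*— Two time-scale stochastic approximation, almost sure convergence, strong mixing, lower bounds, Lyapunov stability.**

## I. Introduction

A two time-scale stochastic approximation algorithm couples a fast recursion, which tracks a moving equilibrium, with a slow recursion, which seeks a zero of the reduced vector field [2]. Tadić [1] states two kinds of convergence results for such algorithms. In the first kind, the Lyapunov function of the slow ODE satisfies a Sard-type condition, and the noise only has to average out. In the second kind, that condition is removed and more is asked of the step sizes, the noise and the fast ODE. For exogenous noise, the second kind is represented by [1, Theorem 4]. It assumes a strong mixing rate which does not involve the dimension of the algorithm states.

The subject of this paper is how far that rate can be relaxed. For polynomial step sizes and updates bounded uniformly in the noise, the critical exponent is found exactly. In low dimension, even non-summable mixing coefficients are admissible. In high dimension, the rate assumed in [1] is insufficient. The slow state can store information about the past noise, and the noise can be correlated with that information while remaining almost independent of every single past event. The resulting bias can act directly or through the fast recursion, which gives two dimension-dependent thresholds. Both disappear under Rosenblatt's form of strong mixing.

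The results are stated in Section II. Sections III and IV prove convergence, and Section V constructs the counterexamples.

## II. Algorithms with Exogenous Non-Additive Noise

The following recursions in $R^p\times R^q$ are considered:

$$x_{n+1}=x_n+\alpha_{n+1}F(x_n,y_n,\xi_{n+1}),\quad n\ge0,\tag{1}$$

$$y_{n+1}=y_n+\beta_{n+1}G(x_n,y_n,\xi_{n+1}),\quad n\ge0.\tag{2}$$

$F$, $G$ are Borel-measurable, and the $R^r$-valued random variables $\xi_n$ have a common law $\kappa$. Let $f$, $g$ be the $\kappa$-averages of $F$, $G$, and let $\mathcal F_n=\sigma\{x_0,y_0,\xi_1,\dots,\xi_n\}$. The assumptions are as follows.

**H1:** $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$, where $1/2<b<1$ and $(1+b)/2<a\le1$.

**H2:** For an integer $m\ge2$, the derivatives of $F$, $G$ in $(x,y)$ of orders $0,\dots,m-1$ exist. They are bounded and Lipschitz continuous on every ball, uniformly in $\xi$.

**H3:** There is a locally Lipschitz continuous $\psi:R^p\to R^q$ such that, for every $x$, the ODE $dy/dt=g(x,y)$ has $\psi(x)$ as a globally exponentially stable equilibrium.

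**H4:** Let $\bar f(x)=f(x,\psi(x))$ and $E_*=\{x:\bar f(x)=0\}$. There is $u\in C^1(R^p)$ with $\nabla^Tu\,\bar f<0$ outside $E_*$.

Two mixing conditions with exponent $\theta>0$ are used. In both, $n\ge0$ and $k\ge1$ are arbitrary.

**M1:** $E|P(\xi_{n+k}\in B|\mathcal F_n)-\kappa(B)|\le Ck^{-\theta}$ for all Borel sets $B$.

**M2:** $E|P(B|\mathcal F_n)-P(B)|\le Ck^{-\theta}$ for all $B\in\sigma\{\xi_j:j\ge n+k\}$.

H1 contains all power-law step sizes allowed by condition B1 of [1], namely those with $1/2<b<1$ and $(2+b)/3<a\le1$. For $m=2$, H2 is condition C1 of [1] with a constant envelope. H3 and H4 follow from B3 and B4 of [1].

M1 uses the coefficient appearing in condition C2 of [1], a standard one in the theory of weak dependence [3]. M2 is Rosenblatt's condition, and it implies M1.

The property in question is

$$\lim_{n\to\infty}d(x_n,E_*)=\lim_{n\to\infty}\|y_n-\psi(x_n)\|=0\quad w.p.1\text{ on }\{\sup_n(\|x_n\|+\|y_n\|)<\infty\}.\tag{3}$$

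With $\theta_*$ as in the abstract, the main results are the next three theorems.

**Theorem 1:** Let H1–H4 hold, and let M1 hold with $\theta>\theta_*$. Then (3) holds.

**Theorem 2:** Let H1 hold, and let $p,q\ge1$, $m\ge2$, $0<\theta<\theta_*$. There exist $F$, $G$, deterministic $x_0,y_0$ and scalar noise satisfying H2–H4 and M1 for which the iterates are bounded and (3) fails. The functions $f,g,\psi,u$ are $C^\infty$. If $\theta>(1-b)/b$, the example satisfies

$$P\Big(\limsup_{n\to\infty}d(x_n,E_*)>0\Big)>0.$$

**Theorem 3:** Let H1–H4 hold, and let M2 hold with $\theta>(1-b)/b$. Then (3) holds. For $\theta=(1-b)/b$, this is false for all $p,q\ge1$, $m\ge2$ and all step sizes satisfying H1.

**Corollary 1:** Theorem 4 of [1] is false as stated.

*Proof:* That theorem asserts (3) under B1, B3, B4, C1 and C2. With a constant envelope, C2 follows from M1 with $\theta>r+2$. Take $a=6/7$, $b=5/9$, $m=2$ and $p=100$. Then B1 holds and $\theta_*=30/7$, so Theorem 2 gives a counterexample with $r=1$ and $\theta>4$. The letter $r$ also denotes a constant smaller than $2$ in B1, and the counterexample covers that reading of C2 as well. ∎

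Each of the three terms in $\theta_*$ can be the largest. For $m=2$, the smallest exponent that works under M1 for all power-law step sizes allowed by B1 is $\max\{1,p/18\}$. The dimensions $q$ and $r$ play no role.

The equality case $\theta=\theta_*>(1-b)/b$ is left open, as are unbounded envelopes. The noise in Theorem 2 is not stationary. Its law is chosen for the given initial point, and its path can be generated before the algorithm is run. The examples used for Corollary 1 violate the Sard-type condition of [1, Theorem 3], so they do not contradict that theorem.

The closest earlier statement is [1, Theorem 4], whose proof is deferred there to a manuscript that I have not seen. Stochastic approximation with strongly mixing noise is treated in [4] for one time scale and a single target point. Recent two time-scale convergence results concern martingale or Markov noise [5], [6]. A sharp threshold caused by nonlinear dependence on the fast error is proved in [7], for mean-square rates under martingale noise and a contractive slow drift. The gap between strong mixing and absolute regularity for variables with many values, on which the counterexamples rest, goes back to Bradley [8] and Dehling [9]. I know of no earlier dimension-dependent lower bound on the mixing rate required for (3).

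## III. Moment Bounds for Mixing Noise

Below, $C$ denotes constants which may change from line to line. The first lemma is a covariance inequality of Dehling and Philipp [10].

**Lemma 1:** Let $\mathcal A$, $\mathcal B$ be $\sigma$-algebras with $E|P(B|\mathcal A)-P(B)|\le c$ for all $B\in\mathcal B$. Let $U$, $V$ be random vectors in the unit ball of $R^N$, measurable with respect to $\mathcal A$, $\mathcal B$ respectively. Then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le4c.$$

*Proof:* For $\pm1$-valued variables, the covariance is at most $2c$ in absolute value. Grothendieck's inequality [11] says that a bound on $|\sum a_{ij}s_it_j|$ over all signs, multiplied by $2$, also bounds $|\sum a_{ij}\langle U_i,V_j\rangle|$ over vectors in a Euclidean unit ball. This proves the claim for finitely-valued $U,V$. The general case follows by approximation. ∎

Under M2, a maximum over polynomially many sums costs only an arbitrarily small power of their length.

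**Lemma 2:** Let M2 hold with $\theta<1$, and let $L=2^d$, $d\ge1$. For $i\le N$ and $k\le L$, let $Y_{i,k}$ be a centered function of $\xi_{n+k}$ with $|Y_{i,k}|\le1$. Then, for every integer $\ell\ge1$,

$$E\max_{i\le N}\Big|\sum_{k=1}^LY_{i,k}\Big|^2\le C_\ell N^{1/\ell}d^{2\ell+1}L^{2-\theta}.$$

*Proof:* Let $S_i(D)=\sum_{k\in D}Y_{i,k}$. By Lemma 1, $ES_i(D)^2\le C|D|^{2-\theta}$ for every interval $D$. For an integer $\lambda\ge1$, let $\Lambda(\lambda)$ be the set of $i$ such that $|S_i(D)|\ge\lambda$ for some dyadic subinterval $D$ of $[1,L]$.

If $i\in\Lambda(4d\lambda)$, then some dyadic $D$ has $|S_i|\ge3\lambda$ on both of its halves $D^-,D^+$. Otherwise, repeatedly discarding a half with $|S_i|<3\lambda$ would give $4d\lambda<3d\lambda+1$.

For dyadic $D$ with $|D|\ge6\lambda$, let $D^\circ$ be $D^+$ without its first $\lambda$ points, and put

$$B_D^-=\{i:|S_i(D^-)|\ge\lambda\},\qquad B_D^+=\{i:|S_i(D^\circ)|\ge2\lambda\}.$$

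Both sets lie in $\Lambda(\lambda)$, and $\Lambda(4d\lambda)\subseteq\bigcup_D(B_D^-\cap B_D^+)$. Let $U_D^\pm$ be the indicator vector of $B_D^\pm$ scaled to unit length, or zero if the set is empty. Then

$$|\Lambda(4d\lambda)|\le\Gamma(\lambda)|\Lambda(\lambda)|,\qquad\Gamma(\lambda)=\sum_{|D|\ge6\lambda}\langle U_D^-,U_D^+\rangle.\tag{4}$$

The Cauchy–Schwarz and Chebyshev inequalities give

$$\|EU_D^\pm\|^2\le\sum_iP(i\in B_D^\pm)\,E\big((U_{D,i}^\pm)^2\big)\le\max_iP(i\in B_D^\pm)\le C|D|^{2-\theta}\lambda^{-2}.$$

Lemma 1 with gap $\lambda$ now yields

$$E\langle U_D^-,U_D^+\rangle\le C\lambda^{-\theta}+C|D|^{2-\theta}\lambda^{-2}\le C|D|^{2-\theta}\lambda^{-2}.$$

Hence $E\Gamma(\lambda)\le CL^{2-\theta}\lambda^{-2}$.

If $\Lambda((4d)^\ell\lambda)$ is non-empty, iterating (4) shows that $\Gamma((4d)^j\lambda)\ge N^{-1/\ell}$ for some $0\le j<\ell$. Therefore

$$P\big(\max_i|S_i([1,L])|\ge(4d)^\ell\lambda\big)\le CN^{1/\ell}L^{2-\theta}\lambda^{-2}.$$

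Multiplying by $2\lambda+1$ and summing over $\lambda\le L$ completes the proof. ∎

A Borel function $H(x,\xi)$, $x\in R^p$, is said to be *of order $s$* if its $\kappa$-average vanishes and its $x$-derivatives of orders $0,\dots,s-1$ are bounded and Lipschitz continuous on every ball, uniformly in $\xi$.

**Lemma 3:** Let $H$ be of order $s\ge1$, and let $Z$ be $\mathcal F_n$-measurable with values in a fixed ball. Let the points $z_k(\cdot)$ and matrices $w_k(\cdot)$ be deterministic functions on that ball, bounded and Lipschitz continuous uniformly in $k$. Suppose that either

- M1 holds and $0<\gamma<\min\{1/2,\ \theta/2,\ 2s\theta/p\}$, or
- M2 holds and $0<\gamma<\min\{1/2,\ \theta/2\}$.

Then, with $C$ independent of $n$, $L$ and $Z$,

$$\Big\|\sum_{k=1}^Lw_k(Z)H(z_k(Z),\xi_{n+k})\Big\|_{L^2}\le CL^{1-\gamma}.$$

*Proof:* It suffices to treat scalar $H$ and $w_k$. Under M2, replace $Z$ by the nearest point of a $1/L$-net with $O(L^p)$ points. This changes the sum by $O(1)$. Then apply Lemma 2 with an exponent in $(2\gamma,\min\{1,\theta\})$ and a large $\ell$, padding the sums with zeros if necessary.

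Now assume M1. It is first shown that, for $\mathcal F_n$-measurable $Z'$ in a fixed ball,

$$\|E(H(Z',\xi_{n+k})|\mathcal F_n)\|_{L^2}\le Ck^{-\gamma}.\tag{5}$$

On each dyadic cube $Q$ of side $2^{-l}$, let $P_l$ be the Taylor polynomial of $H(\cdot,\xi)$ of degree $s-1$ at the center $x_Q$. Put $P_{-1}=0$. Since $|H-P_l|\le C2^{-ls}$, on $Q$ one has

$$P_l-P_{l-1}=\sum_{|\mu|<s}h_{Q,\mu}(\xi)\,(2^l(x-x_Q))^\mu,$$

where the $h_{Q,\mu}$ are centered and $|h_{Q,\mu}|\le C2^{-ls}$.

Let $W_l=E((P_l-P_{l-1})(Z',\xi_{n+k})|\mathcal F_n)$. Then $E|W_l|=E\langle U,V\rangle$, where

$$U_{Q,\mu}=\operatorname{sign}(W_l)\,I_Q(Z')\,(2^l(Z'-x_Q))^\mu,\qquad V_{Q,\mu}=h_{Q,\mu}(\xi_{n+k}).$$

Only $O(2^{lp})$ cubes meet the ball. Thus $\|U\|\le C$, $\|V\|\le C2^{-ls+lp/2}$ and $EV=0$. Lemma 1 and the bound $|W_l|\le C2^{-ls}$ give

$$\|W_l\|_{L^2}\le C2^{-ls}\min\{1,k^{-\theta}2^{lp/2}\}^{1/2}\le Ck^{-\gamma}2^{-l(s-p\gamma/(2\theta))}.$$

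Summing over $l$ proves (5).

The rest is a dyadic argument as in [12]. Let $v(\ell)$ be the largest $L^2$ norm of a sum of at most $\ell$ consecutive terms. Split such a sum in two and condition on the end of the first part. By (5),

$$v(2\ell)^2\le2v(\ell)^2+Cv(\ell)\ell^{1-\gamma}.$$

So $v(2\ell)\le\sqrt2\,v(\ell)+C\ell^{1-\gamma}$. Since $\gamma<1/2$, it follows that $v(\ell)\le C\ell^{1-\gamma}$. ∎

For vectors or matrices $Y_k$ indexed by an interval of length $L=2^d$, define

$$[Y]=\frac1L\sum_{j=0}^d\Big(\sum_{|D|=2^j}\Big\|\sum_{k\in D}Y_k\Big\|^2\Big)^{1/2},$$

where $D$ runs over dyadic subintervals. An initial segment is a union of dyadic intervals of distinct lengths. A pair $i<k$ lies in the two halves of exactly one dyadic interval. Consequently,

$$\max_k\Big\|\sum_{i\le k}Y_i\Big\|\le L[Y],\qquad\Big\|\sum_{i<k}Y_k'Y_i\Big\|\le L^2[Y'][Y].\tag{6}$$

If every dyadic sum has $L^2$ norm at most $C|D|^{1-\gamma}$ with $\gamma<1/2$, summing a geometric series gives

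$$\|[Y]\|_{L^2}\le CL^{-\gamma}.\tag{7}$$

## IV. Convergence above the Threshold

This section proves Theorem 1 and the first part of Theorem 3. Fix $\rho\ge1$. Pathwise estimates are made on the event $\Omega_\rho$ that $\|x_n\|,\|y_n\|\le\rho$ for all $n$. Moment estimates are made on the whole space, with $\bar x_n=x_nI_{\{\|x_n\|\le\rho\}}$ in place of $x_n$. Let $e_n=y_n-\psi(x_n)$ and $t_n=\sum_{i\le n}\alpha_i$.

Put $A(x)=\nabla_yg(x,\psi(x))$ and $B(x)=\nabla_yf(x,\psi(x))$. Exponential stability makes $A(x)$ Hurwitz [13, Theorem 4.15]. By the implicit function theorem, $\psi$ has $m-1$ locally Lipschitz derivatives. Define

$$F_0=F(x,\psi(x),\xi)-\bar f(x),\qquad G_0=G(x,\psi(x),\xi),$$

$$F_1=\nabla_yF(x,\psi(x),\xi)-B(x),\qquad G_1=\nabla_yG(x,\psi(x),\xi)-A(x).$$

The first two functions are of order $m$, and the last two are of order $m-1$.

There are exponents $\gamma_0\ge\gamma_1>0$, admissible in Lemma 3 for $s=m$ and $s=m-1$ respectively, such that

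$$\gamma_0>(1-a)/a,\qquad\gamma_0+\gamma_1>(1-a)/b.\tag{8}$$

Indeed, $\min\{1,\theta\}/2>(1-b)/(2b)>(1-a)/b$ by H1. Under M2, or if $2m\theta/p\ge\min\{1,\theta\}/2$, one can therefore take $\gamma_0>(1-a)/b$. Otherwise, take $\gamma_0$ and $\gamma_1$ slightly below $2m\theta/p$ and $2(m-1)\theta/p$, and use $\theta>\theta_*$.

Cut each interval $[2^i,2^{i+1})$ into *fast blocks* of length $2^{\lfloor bi\rfloor}$, and also into *slow blocks* of length $2^{\lfloor ai\rfloor}$. Denote the fast blocks by $J_j=[n_j,n_{j+1})$ and their lengths by $L_j$. Let $\eta_j=\alpha_{n_j}/\beta_{n_j}$. Then $1/4\le\beta_{n_j}L_j\le1$, and H1 and (8) give

$$\sum_j\eta_j^2<\infty,\qquad\sum_j\eta_jL_j^{-\gamma_0-\gamma_1}<\infty.\tag{9}$$

*Step 1: The fast error vanishes.* Choose $\theta'$ with $(1-b)/b<\theta'<\min\{1,\theta\}$, so that $\sum_jL_j^{-\theta'}<\infty$. For fixed $(x,y)$, Lemma 1 and (7) show that the sequences $G(x,y,\xi_{k+1})-g(x,y)$ and $G_1(x,\xi_{k+1})$, $k\in J_j$, satisfy $E[\,\cdot\,]^2\le CL_j^{-\theta'}$.

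Let $\varepsilon_j$ be the supremum, over $\|x\|,\|y\|\le\rho$, of the norms of their partial sums divided by $L_j$. By (6), a countable dense set and Lipschitz continuity, $\varepsilon_j\to0$ w.p.1.

Cut $J_j$ into $N$ nearly equal pieces, and freeze the state and the step size on each piece. The partial sums over $J_j$ of $\beta_{k+1}(G(x_k,y_k,\xi_{k+1})-g(x_k,y_k))$ are then $O(N\varepsilon_j+1/N)+o(1)$. Since $N$ is arbitrary, they tend to zero.

By the Arzelà–Ascoli theorem, every limit point of $(x_n,y_n)$ therefore lies on a bounded solution, defined for all real times, of $dx/dt=0$, $dy/dt=g(x,y)$. By H3, such a solution has $y=\psi(x)$. Thus $e_n\to0$ w.p.1 on $\Omega_\rho$.

*Step 2: The size of the fast error.* Fix $J=J_j=[n,n+L)$, drop the index $j$, and write $\alpha=\alpha_n$, $\beta=\beta_n$. Evaluate $A,B,\bar f$ at $\bar x_n$. Write $G_0(k)=G_0(\bar x_n,\xi_{k+1})$, and likewise for the other three functions. Put

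$$\hat e=\max_{n\le k\le n+L}\|e_k\|,\qquad R=[F_0]+[G_0],\qquad R'=[F_1]+[G_1].$$

Lemma 3 and (7) give $\|R\|_{L^2}\le CL^{-\gamma_0}$ and $\|R'\|_{L^2}\le CL^{-\gamma_1}$.

Within $J$, both $\|x_k-x_n\|$ and the relative variation of the step sizes are $O(\eta)$. Taylor's formula yields

$$e_{k+1}-e_k=\beta\{G_0(k)+(A+G_1(k))e_k+O(\hat e^2+\eta)\},\tag{10}$$

$$x_{k+1}-x_k=\alpha\{\bar f+F_0(k)+(B+F_1(k))e_k+O(\hat e^2+\eta)\}.\tag{11}$$

Write $e_k=\beta\sum_{i=n}^{k-1}G_0(i)+e_k'$. The first term has norm at most $R$. The sequence $e'_k$ starts at $e_n$ and has total variation $O(\hat e+\eta)$ on $J$. Summation by parts and (6) give

$$\beta\Big\|\sum_{i=n}^{k-1}G_1(i)e_i\Big\|\le CR+C\varepsilon(\hat e+\eta),\quad n\le k\le n+L,\tag{12}$$

$$\beta\Big\|\sum_{i\in J}H(i)e_i\Big\|\le CR'(R+\hat e+\eta),\quad H\in\{F_1,G_1\}.\tag{13}$$

Solving the linear part of (10) and using (12), one gets

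$$e_k=(\mathrm{Id}+\beta A)^{k-n}e_n+O\big(R+\eta+(\varepsilon+\hat e)\hat e\big).$$

By Step 1, $\varepsilon+\hat e\to0$. Hence, for large $j$, $\hat e\le C(\|e_n\|+R+\eta)$ and

$$e_{n+L}=\exp(\beta LA)e_n+o(\|e_n\|)+O(R+\eta).$$

Measure $e_{n_j}$ in the norm $(e^T\Sigma(x_{n_j})e)^{1/2}$, where $A^T\Sigma+\Sigma A=-\mathrm{Id}$. The function $\Sigma$ is continuous and $\beta L\ge1/4$. So, up to $O(R_j+\eta_j)$, this norm eventually contracts over each block by a deterministic factor $\lambda<1$. Therefore $\hat e_j$ is bounded by a random constant times

$$\tilde e_j=\sum_{i\le j}\lambda^{j-i}(R_i+\eta_i).$$

Since $L_j$ and $\eta_j$ are comparable to powers of $j$, $\|\tilde e_j\|_{L^2}\le C(L_j^{-\gamma_0}+\eta_j)$.

Let $\Delta_j=\hat e_j^2+\eta_j+R_j'(R_j+\hat e_j+\eta_j)$. With $\tilde e_j$ in place of $\hat e_j$, its expectation is $O(L_j^{-\gamma_0-\gamma_1}+\eta_j)$. By (9),

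$$\sum_j\eta_j\Delta_j<\infty\quad w.p.1\text{ on }\Omega_\rho.\tag{14}$$

*Step 3: Removal of the fast error.* The term $Be_k$ is eliminated by a standard telescoping argument (see, e.g., [7]). Let $M=BA^{-1}$ and $\Psi=F_0-MG_0$, regarded again as functions of $x$. Subtract $\eta M(x_n)$ times (10) from (11), sum over $J$, and use (13). This gives

$$x_{n_{j+1}}-x_{n_j}=\sum_{k\in J_j}\alpha_{k+1}\{\bar f(x_k)+\Psi(x_k,\xi_{k+1})\}+\eta_jM(x_{n_j})(e_{n_{j+1}}-e_{n_j})+O(\eta_j\Delta_j).$$

Let $Q=[n,n+K)$ be a slow block, and put $\delta_Q=\sum_{J_j\subseteq Q}\eta_j\Delta_j$. Since $Q$ contains at least $n^{a-b}/C$ fast blocks, $\delta_Q\ge n^{b-a}/C$.

Consecutive matrices $\eta_jM(x_{n_j})$ differ by $O(\eta_j^2)$. Summation by parts thus bounds the accumulated telescoping terms by $C\delta_Q$. An incomplete fast block also contributes $O(\delta_Q)$. Hence, for $n\le k\le n+K$,

$$x_k=x_n+\sum_{i=n}^{k-1}\alpha_{i+1}\{\bar f(x_i)+\Psi(x_i,\xi_{i+1})\}+O(\delta_Q).\tag{15}$$

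*Step 4: The slow recursion.* Let $\Phi_t$ be the flow of $\bar f$ multiplied by a non-negative smooth cutoff which equals one on the ball of radius $\rho$. On $Q$, put

$$z_k=\Phi_{t_k-t_n}(\bar x_n),\qquad Y_k=K\alpha_{k+1}\Psi(z_k,\xi_{k+1}).$$

The duration $t_{n+K}-t_n$ lies in $[1/4,1]$. Gronwall's inequality, (6) and (15) give

$$d_Q:=\max_{n\le k\le n+K}\|x_k-z_k\|\le C(\delta_Q+[Y]).$$

Apply Lemma 3 to $(F_0,G_0)$, absorbing $M(z_k)$ into the weights. By (7), $E[Y]\le CK^{-\gamma_0}$. This is summable over the slow blocks because $\gamma_0>(1-a)/a$. Together with (14), it gives $\sum_Qd_Q<\infty$ w.p.1 on $\Omega_\rho$.

The function $W(x)=u(x)-u(\Phi_{1/4}(x))$ is continuous and non-negative. It is positive at the points of the ball outside $E_*$. Moreover,

$$u(x_{n+K})\le u(x_n)-W(x_n)+Cd_Q.$$

So $W(x_n)\to0$, and hence $d(x_n,E_*)\to0$, along the starting points of slow blocks. The flow fixes $E_*$ and $d_Q\to0$, so the same holds along all $n$. As $\rho$ is arbitrary, (3) follows. ∎

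## V. Non-Convergence below the Threshold

It suffices to take $q=1$. Further fast coordinates can be given the update $-y$.

### A. Long runs of noise

Let $\theta=(1-b)/b$, $F=-x$, $G=-y+\operatorname{sign}\xi$ and $x_0=0$, $y_0=0$. Then H2–H4 hold with $\psi=0$ and $u=\|x\|^2$, and the iterates are bounded.

Draw the noise independently on different fast blocks. With probability $L_j^{-\theta}$, all $\xi_k$, $k\in J_j$, equal one fair sign. Otherwise they are independent fair signs.

Past and future at distance $k$ can be dependent only through one block, whose length exceeds $k$. Making that block i.i.d. changes the law by at most $k^{-\theta}$ in total variation. Thus M2 holds.

Since $\sum_jL_j^{-\theta}=\infty$, infinitely many blocks are constant w.p.1. During each of them, $y_n$ covers a fraction at least $1-e^{-1/4}$ of its distance to $1$ or $-1$. So $y_n\not\to0$.

This completes Theorem 3 and proves Theorem 2 for $\theta\le(1-b)/b$. From now on, $(1-b)/b<\theta<\theta_*$. By H1, this forces $a<1$ and $p>8$.

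### B. A random approximate trajectory

The noise will steer $x_n$ along a random path which almost solves the slow ODE. The path must be spread out in nearly $p$ dimensions, and it must be hard to predict. The construction combines two classical objects: a circle containing an arc of equilibria, as in the theory of chain recurrence [14], and a suspended Smale horseshoe.

**Lemma 4:** Let $p\ge5$ and $0<\delta<1$. There exist:

- compactly supported $C^\infty$ functions $f_*:R^p\to R^p$ and $u:R^p\to R$, with $\nabla^Tu\,f_*<0$ wherever $f_*\ne0$;
- a random $C^1$ path $X(t)$, $t\ge1$, in a fixed ball;
- a filtration $\{\mathcal H_t\}$ and $\mathcal H_t$-measurable points $\hat X(t)$ in that ball.

They satisfy $\limsup_t\|f_*(X(t))\|>0$ surely. Moreover, for a constant $C_0$, all $t\ge C_0$, $x\in R^p$ and $h>0$,

$$\|\dot X(t)-f_*(X(t))\|\le C_0/t,\qquad\|\hat X(t)-X(t)\|\le C_0/t,\tag{16}$$

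$$P(\|X(t)-x\|\le h)\le C_0t^\delta h^{p-\delta},\tag{17}$$

$$P(\|X(t)-x\|\le h\mid\mathcal H_{t-t^\delta})\le C_0h^{1/2}.\tag{18}$$

*Proof:* Let $\mathbb T=R/\mathbb Z$. Choose $\lambda<1/2$ so that $d=\log2/\log(1/\lambda)\ge1-\delta/2$. Choose an even integer $\ell\ge2/\delta$.

*The horseshoe.* For $j=0,1$, consider the rectangle $[j(1-\lambda),j(1-\lambda)+\lambda]\times[0,1]$. Contract the two rectangles vertically to height $\lambda$, the first towards the bottom of the unit square and the second towards the top. Then stretch each horizontally to $[0,1]$. They remain disjoint throughout.

Perform these affine motions smoothly in a time $\phi\in[0,1]$, at rest near both ends, and join their velocity fields by cutoffs. This gives a smooth compactly supported field $V(\phi,z)$ on $\mathbb T\times R^2$.

For every $\omega\in\{0,1\}^{\mathbb Z}$, the equation $dz/d\phi=V(\phi,z)$ has a solution $z^\omega$ with

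$$z^\omega(k)=(1-\lambda)\Big(\sum_{i\ge0}\omega_{k+i}\lambda^i,\ \sum_{i\ge0}\omega_{k-1-i}\lambda^i\Big),\quad k\in\mathbb Z.$$

For independent fair bits, these two coordinates are independent. Each has a Cantor law, which gives mass $O(h^d)$ to an interval of length $h$. The flow between times $\lfloor\phi\rfloor$ and $\phi$ is uniformly bi-Lipschitz.

*The field.* Let $g_0\ge0$ be smooth on $\mathbb T$ and positive exactly on $(0,1/2)$. In coordinates $(w,\phi,\zeta,z,z')\in\mathbb T^2\times R\times R^2\times R^{p-5}$, define

$$f_*=\big(g_0(w),\ \zeta,\ -\zeta^{\ell+1},\ \zeta V(\phi,z),\ 0\big),\qquad u=\cos2\pi w+\zeta^2.$$

The derivative of $u$ along $f_*$ is $-2\pi g_0(w)\sin2\pi w-2\zeta^{\ell+2}$. It is negative unless $f_*=0$.

*The path.* Let $w(1)$, $\phi(1)$, $\Theta$, $z'$ be uniform on $\mathbb T$, $[0,1]$, $[1,2]$, $[0,1]^{p-5}$ respectively. Let them be independent of each other and of the fair bits $\omega$. Define $X$ by

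$$\dot w=g_0(w)+1/t,\qquad\zeta=\Theta t^{-1/\ell},\qquad\dot\phi=\zeta,\qquad z=z^\omega(\phi),$$

with $z'$ constant and $\phi$ lifted to $R$. Let $\mathcal H_t$ be generated by the four uniform variables and the bits $\omega_k$ with $k\le\phi(t)+\log_2t$. Obtain $\hat X(t)$ by replacing all other bits by zero.

Then (16) holds, the second bound because $\lambda^{\log_2t}\le1/t$. Also, $w$ passes through $1/4$ infinitely often, so $\limsup_t\|f_*(X(t))\|>0$.

For large $t$, $\phi(t)-\phi(t-t^\delta)\ge t^{\delta/2}>2+\log_2t$. Thus, given $\mathcal H_{t-t^\delta}$, the bits of index at least $\lfloor\phi(t)\rfloor$ are still independent and fair. Since $d\ge1/2$, (18) follows.

For (17), let $D(t)=\partial w(t)/\partial w(1)$, so that $w(t)$ has density $1/D(t)$. Differentiation gives

$$\frac d{dt}\log\frac{1+tg_0(w)}{D}=\frac{g_0(w)}{1+tg_0(w)}.$$

Therefore, along the path,

$$-\log D(t)\le C+\int_1^t\frac{g_0}{1+sg_0}\,ds=C+\int\frac{sg_0}{(1+sg_0)^2}\,dw.$$

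For $s\ge T$, the last integrand is at most $I_{\{g_0>0\}}\min\{1,1/(Tg_0)\}$. The integral of this bound over one turn tends to zero as $T\to\infty$. At most $2\log t$ turns are completed by time $t$, since $dw=ds/s$ on half of the circle. Hence the density of $w(t)$ is $O(t^{\delta/2})$.

The density of $\zeta(t)$ is also $O(t^{\delta/2})$. Given $\Theta$, the phase $\phi(t)$ is uniform modulo one. Given both, $z$ lies in a ball of radius $h$ with probability $O(h^{2d})$. Multiplying these bounds, and the bound for $z'$, proves (17).

Finally, embed $\mathbb T^2\times R^{p-2}$ as an open subset of $R^p$, using two pairs of polar coordinates. The embedding is bi-Lipschitz on a compact set containing all values of $X$ and $\hat X$. Multiply $f_*$ by a non-negative cutoff equal to one on that set. Multiply $u$ by a cutoff equal to one near the support of the first cutoff. All stated properties are preserved. ∎

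### C. The two algorithms

Example 1 will cover $\theta<p(1-a)/(2ma)$, and Example 2 will cover $\theta<p(1-a)/((4m-2)b)$. Put $\mu=m$ in Example 1 and $\mu=2m-1$ in Example 2. Take a small $\delta>0$ with $b+\delta<2a-1$, and apply Lemma 4.

Let $n_0$ be a large power of two. Cut each interval $[2^i,2^{i+1})$ with $2^i\ge n_0$ into *control blocks* of length $2^{\lfloor(b+\delta)i\rfloor}$. To a control block $[n,n+L)$ attach

$$t=t_n,\qquad\Delta=t_{n+L}-t_n,\qquad l=\lceil(1-\delta)\mu^{-1}\log_2t\rceil,\qquad h=2^{-l}.$$

Since $t\asymp n^{1-a}$ and $a>3/4$,

$$h^\mu\asymp t^{-1+\delta},\qquad\Delta=o(1/t),\qquad n^{-1/4}=o(1/t).\tag{19}$$

Let $l_0$ be the value of $l$ on the first control block. All constants and $o(\cdot)$ terms below are uniform in $n_0$ and $x_0$.

A noise value $\xi$ is an array of signs $\sigma_{l,i,j}$. Here $l\ge l_0$, $0\le j\le p$, and $i\in\mathbb Z^p$ ranges over the points for which $2^{-l}i$ lies in a fixed ball containing the values of $\hat X$ well inside. Under $\kappa$, the signs are independent and fair. Arrays are identified with points of the Cantor set, so the noise is scalar. Off that set, all signs are read as zero.

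Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]^p$ and supported in $[-2,2]^p$. Put

$$N_{l,j}(x,\xi)=l^{-2}2^{-lm}\sum_i\sigma_{l,i,j}\,\chi(2^lx-i).$$

For $1\le j\le p$, define the updates as follows.

*Example 1:*
$$F_j=f_{*,j}(x)+\sum_lN_{l,j}(x,\xi),\qquad G=-y.$$

*Example 2:*
$$F_j=f_{*,j}(x)+\sum_l\sin(2^ly)N_{l,j}(x,\xi),\qquad G=-y+\sum_lN_{l,0}(x,\xi).$$

The derivatives of order at most $m$ of the $l$th terms are $O(l^{-2})$, so H2 holds. Also $f=f_*$, $g=-y$ and $\psi=0$, so H3 and H4 hold.

Take $y_0=0$. Then $|y_k|\le C2^{-l_0m}$ for all $k$. The sequence $x_k$ is bounded, because $F$ is bounded and vanishes for large $\|x\|$.

### D. The noise and its mixing rate

Attach a fair sign $S$ to each control block. Each $\xi_k$ will be drawn using a new uniform random variable. These signs and uniform variables are independent of each other and of everything in Lemma 4. Let $\mathcal G_k$ be generated by $\mathcal H_{t_k}$, the first $k$ uniform variables, and the signs of the blocks starting no later than $k$. Then $\mathcal F_k\subseteq\mathcal G_k$.

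Let $\xi_1,\dots,\xi_{n_0}$ be i.i.d. with law $\kappa$. On a control block $[n,n+L)$, let $i_*$ be a lattice point nearest to $\hat X(t)/h$. Let $s_j\in\{\pm1\}$ be the sign of $\hat X_j(t)-x_{n,j}$. Write $\mathbf e_{l,i,j}$ for the coordinate arrays, and put

$$\tau=\frac1{2p+2},\qquad\tilde v=\tau\sum_{j=1}^ps_j\mathbf e_{l,i_*,j}.$$

Define an array $v$ and a lag $K$ by

$$v=\tilde v-E(\tilde v|\mathcal G_{n-K}),\qquad K=\lceil n^at^\delta\rceil\qquad\text{(Example 1)},$$

$$v=S(\tilde v+\tau\mathbf e_{l,i_*,0}),\qquad K=1\qquad\text{(Example 2)}.$$

In both cases $v$ is $\mathcal G_n$-measurable, $\sum_\iota|v_\iota|\le1$, and $E(v|\mathcal G_{n-K})=0$.

For $k$ in the block, draw $\xi_{k+1}$, given $\mathcal G_k$, with density $1+\sum_\iota v_\iota\sigma_\iota$ relative to $\kappa$. Then:

- the conditional mean of the array of signs is $v$;
- $\xi_{k+1}$ has law exactly $\kappa$ and is independent of $\mathcal G_{n-K}$.

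For a Borel set $B$, put $\hat B_\iota=\int_B\sigma_\iota\,d\kappa$. Bessel's inequality gives $\sum_\iota\hat B_\iota^2\le1$. The event $i_*=i$ implies $\|X(t)-hi\|\le Ch$. Hence, by (17),

$$
\begin{aligned}
E|P(\xi_{k+1}\in B|\mathcal G_k)-\kappa(B)|
&=E\Big|\sum_\iota v_\iota\hat B_\iota\Big|
\le\Big(\sum_\iota(E|v_\iota|)^2\Big)^{1/2}\\
&\le\max_\iota(E|v_\iota|)^{1/2}
\le C(t^\delta h^{p-\delta})^{1/2}
\le Cn^{-p(1-a)/(2\mu)+p\delta}.
\end{aligned}
$$

By Jensen's inequality, the same bound holds when $\mathcal G_k$ is replaced by any $\mathcal F_{k'}$ with $k'\le k$. The left side is then zero if the lag $k+1-k'$ exceeds $K+L$.

Now $K+L=O(n^{a+\delta})$ in Example 1, and $K+L=O(n^{b+\delta})$ in Example 2. So M1 holds with the given $\theta$ once $\delta$ is small enough.

### E. Tracking of the path

It remains to show that $x_n$ follows $X(t_n)$ with positive probability. As in the control of chaotic systems [15], a small feedback suffices.

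From time $n_0$ on, split $F-f_*$ and $G+y$ into their $\mathcal G_k$-conditional means and bounded martingale differences. Denote the martingale differences of $G+y$ by $M_{k+1}$. Let $\Omega'$ be the event that both of the following hold:

- On every control block, the martingale part of $x_{n+L}-x_n$ is at most $\Delta n^{-1/4}$ in each coordinate.
- For every $k>n_0$, the martingale part $y_k^\circ=\sum_{n_0<i\le k}\beta_i\prod_{i<j\le k}(1-\beta_j)M_i$ of $y_k$ satisfies $|y_k^\circ|\le k^{-1/4}$.

The squared weights in $y_k^\circ$ sum to $O(\beta_k)$, and $L\ge n^b/C$. By the Azuma–Hoeffding inequality, for large $n_0$,

$$P(\Omega'|\mathcal G_{n_0})\ge1-C\sum_{k\ge n_0}\exp(-k^{b-1/2}/C)\ge1/2.$$

The claim is that, on $\Omega'$, the inequality

$$\max_j|x_{n,j}-X_j(t_n)|\le3C_0/t_n\tag{20}$$

passes from the start of each control block to the start of the next, provided it holds at $n_0$.

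Assume (20) at the start of the current block and of all earlier ones. Throughout the block, $\|x_k-\hat X(t)\|=O(1/t)=o(h)$. Hence $\chi(x_k/h-i_*)=1$.

*Example 1.* Since $t_n-t_{n-K}\ge t^\delta$, (18) gives $P(i_*=i|\mathcal G_{n-K})\le Ch^{1/2}$ for every $i$. At most $5^p$ bumps of level $l$ are non-zero at $x_k$. The conditional mean of $F_j-f_{*,j}$ is therefore

$$\epsilon(s_j+o(1)),\qquad\epsilon=\tau l^{-2}h^m.$$

*Example 2.* Here the conditional mean of $G+y$ is $\tau Sl^{-2}h^m$. Thus $y_k-y_k^\circ$ moves towards this value at rate $\beta_{k+1}$.

It starts the block at size $O(h^m)$. On the first block this follows from the sure bound on $y_k$, and on later blocks from the conclusion for the preceding one. By (19), $y_k=O(h^m)$ throughout the block. After its first $n^{b+\delta/2}$ steps,

$$y_k=\tau Sl^{-2}h^m(1+o(1)).$$

The conditional mean of $F_j-f_{*,j}$ equals $\tau Ss_jl^{-2}h^m\sin(y_k/h)$, so the two factors $S$ cancel. The initial steps form a fraction $O(n^{-\delta/2})=o(l^{-4})$ of the block. The block average of this mean is therefore

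$$\epsilon(s_j+o(1)),\qquad\epsilon=\tau^2l^{-4}h^{2m-1}.$$

In both examples, $\epsilon\to0$ and $\epsilon t\to\infty$ by (19). Let $D_j$ and $D_j'$ be the values of $x_j-X_j$ at the start and at the end of the block. By (16) and (19), every remaining contribution to $D'_j-D_j$ is $O(\Delta/t)$. Thus

$$D_j'=D_j+\Delta\epsilon(s_j+o(1)),\qquad\Delta\epsilon=o(1/t).$$

If $|D_j|\le2C_0/t$, then $|D_j'|\le3C_0/(t+\Delta)$ for large $n_0$. Otherwise, (16) gives $s_j=-\operatorname{sign}D_j$, and

$$|D_j'|\le3C_0/t-\Delta\epsilon/2\le3C_0/(t+\Delta).$$

This proves the claim.

Finally, fix such an $n_0$. The joint law of $\xi_1,\dots,\xi_{n_0}$ and $\hat X(t_{n_0})$ does not depend on $x_0$. For every realization, the map $x_0\mapsto x_{n_0}$ is continuous and differs from the identity by a bounded function. By Brouwer's theorem, it is onto.

The set of $x_0$ for which $\|x_{n_0}-\hat X(t_{n_0})\|<C_0/t_{n_0}$ is therefore open and non-empty, so it contains a rational point. By countability, this event has positive probability for some deterministic rational $x_0$. The event belongs to $\mathcal G_{n_0}$ and implies (20) at $n_0$.

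For this $x_0$, with positive probability, (20) holds on all control blocks. Since $\Delta\to0$ and $X$ has bounded speed, $\limsup_n\|f_*(x_n)\|>0$ on that event. As $f_*$ is Lipschitz continuous and vanishes on $E_*$, it follows that $\limsup_nd(x_n,E_*)>0$. Theorem 2 is proved. ∎
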